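# Sums of Kronecker Products Train Like Dense Layers for Finitely Many Gradient Steps, with an Optimal Number of Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks whose weight matrices are short sums of Kronecker products can be trained from scratch to nearly the accuracy of dense networks. This has been explained by what linear stacks of such layers can represent. We analyze what nonlinear networks built from them learn. Replace each $n\times n$ hidden matrix by a sum of $r$ Kronecker products with Gaussian factors, and take a fixed number of gradient steps on the factors, in the feature-learning scaling and with smooth nonlinearities. We prove that the expected predictions, losses and feature kernels are within $C/r$ of those of the dense network. The constant does not depend on the width, the batch size or the amount of data. The result holds for plain Kronecker layers in odd or centered networks, and without this restriction if $n$ is a power of four and the layers carry a fixed sign mask. Once $r\gg\sqrt n$, the two output distributions are at Wasserstein distance $o(n^{-1/2})$, below the scale of seed-to-seed fluctuations. In the worst case over training procedures, both the rate $1/r$ and the resulting threshold of $n^{3/2}$ parameters are optimal among all layers that are polynomials of bounded degree in their parameters. Ordinary low-rank layers need rank $\Omega(n)$ even for a small constant error.

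## 1 Introduction

A dense layer of width $n$ has $n^2$ parameters, and such layers account for most of the size of a large language model. Several compact architectures replace them by sums of Kronecker products [1, 2, 3]. The Shapeshifter model of Panahi, Saeedi and Arodz [1] uses $r$ products of $\sqrt n\times\sqrt n$ matrices, or $2rn$ parameters. With $n=512$ and $r$ between 16 and 64, it translates almost as well as a dense Transformer, while a standard low-rank factorization does markedly worse. The compact model is trained de novo and never sees the weights of a dense one.

The explanation offered in [1] is that a product of $O(n^2/r)$ such layers can represent any orthogonal matrix. This leaves the main observation open. The stack in that theorem is linear, untrained, and larger than a dense layer. In the experiments, a single short sum replaces each matrix of a nonlinear network, and such a sum cannot approximate a typical dense matrix. Why should it learn the same function, and how many parameters does it need to do so?

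We answer both questions by comparing the two training processes directly. Our setting is that of the feature-learning theory of wide networks [4]: Gaussian initialization, maximal update scaling, and a fixed number of layers and of plain gradient steps. Nonlinearities are smooth and the factorized matrices are square. Unless the network is odd or centered, we take $n$ to be a power of four and conjugate each layer by a fixed diagonal sign matrix. The results are as follows.

- **The required rank does not depend on the width.** Expected outputs of the trained Kronecker network and of the trained dense network differ by at most $C/r$ (Theorem 3). Thus $O(n/\varepsilon)$ parameters per layer give error $\varepsilon$.
- **Above rank $\sqrt n$, the factorization matters less than the random seed.** Dense predictions fluctuate on the scale $n^{-1/2}$. If $r/\sqrt n\to\infty$, the two output distributions agree to $o(n^{-1/2})$ (Corollary 8).
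- **No factorization of bounded degree does better.** Any such layer with $P\le n^2/8$ parameters has worst-case error $\Omega(\min(1,n/P))$ (Theorem 9). In this class, $n^{3/2}$ is therefore the exact threshold for reproducing dense training at the scale of its own fluctuations.

The proof starts by splitting the dense layer too. A dense layer is exactly a sum of $r$ dense terms, each multiplied by $\theta=r^{-1/2}$ and trained separately. On average, a dense term and a Kronecker term affect the whole run in the same way up to third order in $\theta$. Exchanging one for the other should then cost $\theta^4=r^{-2}$. The main work is to bound this remainder uniformly in the width, although the activations depend on the factors and are repeatedly reshaped and multiplied as matrices.

## 2 Related Work

The closest results are those of Qiu et al. [5] and of Golikov and Yang [6]. The first derives initialization scales and learning rates for structured layers from norm considerations. It compares the resulting models with dense ones experimentally, as does its sequel [7]. The second proves, by interpolation, that the limit of a tensor program is unchanged when Gaussian weights are replaced by other independent entries. Its matrices are updated as dense matrices. A Kronecker layer has strongly dependent entries, and each gradient step moves it within a set of dimension at most $2rn$. To our knowledge, no earlier theorem matches the feature-learning dynamics of such layers to those of dense layers.

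Other universality theorems concern networks at initialization [8, 9] or iterations with a fixed semirandom matrix [10]. Representation theorems [1, 11] and error bounds for compressing a trained network [12] do not describe training from scratch.

Several ingredients of our proofs are known. The programs below are a variant of tensor programs [4, 6], and the exchange argument is Lindeberg's; see [13]. Gradient descent on random factors was interpreted as a random projection of the dense gradient in [14], for low-rank adapters. Gaussian concentration was applied to matrices of activations in [15]. The trace inequality in our lower bounds is the one behind the Welch bound [16].

## 3 Limitations of Low-rank Layers in Training

The difference between the two kinds of factorization appears after one forward and one backward pass. Let $W$ be a random $n\times n$ matrix and $x$ an independent standard Gaussian vector. Put

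$$\mu_1=\tfrac1n\mathbb E\|Wx\|^2=\tfrac1n\mathbb E\operatorname{tr}W^TW,\qquad \mu_2=\tfrac1n\mathbb E\|W^TWx\|^2=\tfrac1n\mathbb E\operatorname{tr}(W^TW)^2 .$$

For independent $N(0,1/n)$ entries, $\mu_1=1$ and $\mu_2=2+1/n$.

**Proposition 1.** *If $W$ has rank at most $n/8$, then $\mu_1$ or $\mu_2$ differs from its dense value by at least $1/4$.*

*Proof.* Cauchy–Schwarz on the nonzero eigenvalues and Jensen's inequality give $\mu_2\ge 8\mu_1^2$. If $\mu_1>3/4$, then $\mu_2>4.5$, whereas the dense value is at most 3. $\square$

Now let $n=m^2$ and $W=r^{-1/2}\sum_{j\le r}A_j\otimes B_j$, where the factors are $m\times m$ with independent $N(0,1/m)$ entries. Then $\mu_1=1$. Separating the terms of $\mu_2$ in which all four indices $j$ coincide gives

$$\mu_2=\Big(1-\frac1r\Big)\Big(2+\frac1n\Big)+\frac1r\Big(2+\frac1m\Big)^2=2+\frac1n+\frac{2+4/m}{r}.$$

The error is of order $1/r$ at every width. We show next that this persists under nonlinearities and training.

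## 4 Training Kronecker Product-based Layers

Let $n=m^2$, and let $S$ be a fixed $n\times n$ diagonal sign matrix, called the *mask*. For $x\in\mathbb R^n$, let $\hat x$ be the vector $Sx/\sqrt m$ reshaped row by row into an $m\times m$ matrix. Define

$$K(A,B)=S(A\otimes B)S,\qquad\text{so that}\qquad \widehat{K(A,B)x}=A\hat xB^T .$$

The choice $S=I$ gives the layers of [1]. If $m$ is a power of two, we index coordinates by pairs $(a,b)$ of bit strings, and the *Hadamard mask* has diagonal entries $(-1)^{a\cdot b}$. It has no parameters.

A *dense layer* starts with independent $N(0,1/n)$ entries. A gradient step changes it to $W+G$, where

$$G=\frac1n\sum_i c_i\,y_ix_i^T,\qquad \sum_i|c_i|\le1. \tag{1}$$

Here the $x_i$ are activations, the $y_i$ are backpropagated errors, and the $c_i$ are constants.

A *Kronecker layer* is $W=\theta\sum_{j\le r}K(A_j,B_j)$ with $\theta=r^{-1/2}$. Its factors start with independent $N(0,1/m)$ entries. Given (1), each pair of factors is updated simultaneously by

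$$A\leftarrow A+\frac\theta2\sum_ic_i\,\hat y_iB\hat x_i^T,\qquad B\leftarrow B+\frac\theta2\sum_ic_i\,\hat y_i^TA\hat x_i . \tag{2}$$

Since $\langle G,\theta K(A,B)\rangle=\frac\theta m\sum_ic_i\operatorname{tr}(\hat y_i^TA\hat x_iB^T)$, this is ordinary gradient descent on the factors, with the dense learning rate multiplied by $\sqrt n/2$. The same multiplier is proposed in [5] for a single product trained with Adam.

### 4.1 Equivalence with Dense Training

We write $x[i]$ for an entry of a vector, $\circ$ for the entrywise product, and $\|x\|$ for the Euclidean norm. The all-ones vector is $\mathbf 1$, and $\Pi=\mathbf 1\mathbf 1^T/n$. Scalars are stored as constant vectors. The matrix $U$ is $n\times d$ with independent standard Gaussian entries, and $d$ is arbitrary. It is independent of the layers, which are initialized independently of one another.

**Definition 2** (Training program). *A program is a finite acyclic computation whose nodes are vectors in $\mathbb R^n$ or states of layers. Starting from the initial layer states, it uses these operations:*

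1. *an input $U\xi$, for a fixed $\xi$ with $\|\xi\|\le1$;*
2. *a function $\phi(x_1,\dots,x_s)$, applied to each coordinate;*
3. *a mean $\Pi x$;*
4. *a weighted sum $\sum_ic_ix_i$, for constants with $\sum_i|c_i|\le1$;*
5. *a product $Wx$ or $W^Tx$ with a state of a layer;*
6. *an update of a state of a layer by a matrix of the form (1).*

*Each output is the average coordinate of a vector node, and $F$ is the tuple of outputs. The program has complexity $Q$ if it has at most $Q$ layers and $Q$ outputs, its directed paths have length at most $Q$, and each $\phi$ is a $C^5$ function of at most $Q$ variables whose partial derivatives of orders $0$ to $5$ at $z$ are bounded by $Q(1+\|z\|)^Q$.*

The number of nodes, and the number of summands in operations 4 and 6, are unrestricted.

For example, take the network $h^1=U^1\xi$, $x^l=\sigma(h^l)$, $h^{l+1}=W^lx^l$, $f=v^Tx^L/n$. Initially, $U^1$ and $v$ consist of distinct columns of $U$. For a loss $\ell$, backpropagation computes

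$$\delta^L=\ell'(f)\,v\circ\sigma'(h^L),\qquad \delta^l=\sigma'(h^l)\circ (W^l)^T\delta^{l+1}.$$

In the maximal update scaling [4], a step on a batch $\xi_1,\dots,\xi_b$ changes $W^l$, $v$ and $U^1\xi$ by

$$-\frac\eta{bn}\sum_i\delta_i^{l+1}(x_i^l)^T,\qquad-\frac\eta b\sum_i\ell'(f_i)x_i^L,\qquad-\frac\eta b\sum_i\langle\xi_i,\xi\rangle\delta_i^1 .$$

All of these are operations of Definition 2. Predictions, average test losses and feature kernels are possible outputs. With tanh, GELU or softplus, squared or logistic loss, inputs in the unit ball and labels in $[-1,1]$, the complexity depends only on $L$, $\eta$ and the number of steps.

Programs can also express residual connections, layer normalization with a positive regularizer, and softmax attention over a bounded context with $n\times n$ projections and logits $q^Tk/n$.

We say that $x$ in operation 5, and $x_i,y_i$ in operation 6, are *passed to a layer*. We work in any one of three settings.

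- **(A) Masked.** Here $m$ is a power of two, $S$ is the Hadamard mask, and the program is arbitrary.
- **(B) Centered.** Here $S=I$, and every vector passed to a layer has the form $z-\Pi z$. This holds if the network subtracts the mean before and after each layer.
- **(C) Odd.** Here $S=I$, and the vector nodes can be labelled odd or even as follows. Inputs, and all vectors entering or leaving a layer, are odd. In operations 2–4, negating the odd arguments negates an odd result and preserves an even one. The network above with $\sigma=\tanh$ is an example.

Let $F^{\rm Kr}$ and $F^{\rm de}$ be the outputs of the same program run with Kronecker layers and with dense layers. Each run computes its own activations and gradients.

**Theorem 3** (Kronecker training reproduces dense training). *For each $Q$ there is a constant $C$ with the following property. Take any program of complexity $Q$ in setting (A), (B) or (C), and any $r\ge1$. Let $\psi$ be a $C^4$ function whose partial derivatives of orders $1$ to $4$ are bounded by $1$. Then, for $1\le\lambda\le\sqrt n$,*

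$$\big|\mathbb E\psi(\lambda F^{\rm Kr})-\mathbb E\psi(\lambda F^{\rm de})\big|\le \frac{C\lambda}{r}.$$

The parameter $\lambda$ is a magnification, so $\lambda=\sqrt n$ tests the outputs at resolution $n^{-1/2}$. The proof occupies the next two subsections.

### 4.2 Width-independent Bounds for Hybrid Networks

A *term with coupling $\theta$* is of one of two types. A Kronecker term has state $(A,B)$, contributes $\theta K(A,B)$ to its layer, and is updated by (2). A dense term has state $V$, contributes $\theta V$, and is updated by $V\leftarrow V+\theta G$. The initial states $A_0,B_0$ and $V_0$ have independent $N(0,1/m)$ and $N(0,1/n)$ entries, respectively.

In a *hybrid*, each layer is a sum of $r$ independent terms of arbitrary types. One term in the whole network is *marked* and has a variable coupling $\theta\in[-1,1]$. All others have coupling $r^{-1/2}$. We write $\theta_j$ for the coupling of term $j$, so $\sum_j\theta_j^2\le2$ in each layer. The derivative in the marked coupling is $\partial$.

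A Kronecker state has the form $A=A_0+\theta_j\tilde A$, $B=B_0+\theta_j\tilde B$. The matrices $\tilde A,\tilde B$ start at zero and evolve by

$$\tilde A\leftarrow\tilde A+\tfrac12\sum_ic_i\hat y_iB\hat x_i^T,\qquad \tilde B\leftarrow\tilde B+\tfrac12\sum_ic_i\hat y_i^TA\hat x_i. \tag{3}$$

Let $\Gamma$ be the sum of the updates $G$ that led to a given state of a layer. The matrix of this state is

$$W=\sum_j\theta_jM_j+\sum_j\theta_j^2N_j, \tag{4}$$

where $(M_j,N_j)=(V_0,\Gamma)$ for a dense term, and

$$M_j=K(A_0,B_0),\qquad N_j=K(\tilde A,B)+K(A_0,\tilde B)$$

for a Kronecker term. For both types, $M_j$ is symmetrically distributed and has uncorrelated entries of variance $1/n$.

We use normalized norms. For $x\in\mathbb R^n$ and a matrix $J$ with $s$ rows,

$$|x|_p=\Big(\frac1n\sum_i|x[i]|^p\Big)^{1/p},\qquad \|J\|_p=\Big(\frac1s\operatorname{tr}(JJ^T)^{p/2}\Big)^{1/p}.$$

Both are nondecreasing in $p$. For square $X,Y$ we have $\|XJ\|_p\le\|X\|_{2p}\|J\|_{2p}$ and $\|X\otimes Y\|_p=\|X\|_p\|Y\|_p$. Also $\|\operatorname{diag}x\|_p=|x|_p$ and $\|\hat x\|_2=|x|_2$.

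Let $g$ be the standard Gaussian vector listing all entries of $U$ and of the matrices $\sqrt mA_0$, $\sqrt mB_0$ and $\sqrt nV_0$. We write $Dx$ for the Jacobian of a vector with respect to $g$. For an $m\times m$ matrix $X$, we write $DX$ for the Jacobian of $\sqrt m\operatorname{vec}X$, with rows concatenated. Thus $D\hat x=S\,Dx$. All functions below have polynomial growth in $g$, uniformly in $\theta$, which justifies differentiation under expectations.

We need two classical inequalities. The Maurey–Pisier inequality [17] says that for a $C^1$ map $x(g)$, a convex $\Psi\ge0$ and an independent copy $g'$ of $g$,

$$\mathbb E\Psi(x-\mathbb Ex)\le\mathbb E\Psi\big(\tfrac\pi2Dx(g)\,g'\big). \tag{5}$$

The noncommutative Khintchine inequality [18] says that for $p\ge2$, square matrices $Z_i$, and independent random signs or standard Gaussians $\epsilon_i$,

$$\mathbb E\Big\|\sum_i\epsilon_iZ_i\Big\|_p^p\le C_p\max\Big(\Big\|\sum_iZ_iZ_i^T\Big\|_{p/2},\Big\|\sum_iZ_i^TZ_i\Big\|_{p/2}\Big)^{p/2}. \tag{6}$$

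From now on, constants depend only on $Q$ and on the indices of the norms and moments involved. A random variable is *tame* if each of its moments is bounded by such a constant. Products of boundedly many tame variables are tame, by Hölder's inequality. Sums of any length with bounded total weight are tame, by Minkowski's inequality. We use three properties, each required for all $p\ge2$.

- A vector $x$ is *regular* if $|x|_p$ and $\|Dx\|_p$ are tame.
- An $m\times m$ matrix $X$ is *regular* if $\|X\|_p$ and $\|DX\|_p$ are tame.
- A vector $x$ is *controlled* if $\|Dx\|_p$ is tame and $|\mathbb E\,\mathbf 1^Tx/n|\le C$.

By monotonicity in $p$, it suffices to bound the $p$-th moment of each $p$-norm. If $x$ or $\hat x$ is regular, then $x$ is controlled.

**Lemma 4** (Closure).

1. *All three properties are preserved by weighted sums.*
2. *Regular vectors are closed under $\Pi$, and under coordinatewise $C^1$ maps with polynomially bounded value and gradient.*
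3. *The initial factors are regular, and regular matrices are closed under transposition and products.*
4. *Let $M=\sum_jt_jM_j$, for constants with $\sum_jt_j^2\le2$. If $x$ and $\hat x$ are regular, then $Mx$ and $M^Tx$ are controlled.*

*Proof.* Part 1 is the triangle inequality. For part 2, $\Pi$ contracts both norms, and $D\phi(x_1,\dots,x_s)=\sum_i\operatorname{diag}(\phi_i)Dx_i$, where the $\phi_i$ are the partial derivatives. Hölder's inequality finishes this part.

For part 3, inequality (6) shows that $\|A_0\|_p$ is tame, and $DA_0(DA_0)^T=I$. The same holds for $B_0$. Transposition permutes the rows of the Jacobian. For products, apply Hölder's inequality to $XY$ and to

$$D(XY)=(I\otimes Y^T)DX+(X\otimes I)DY .$$

For part 4, inequality (6) also shows that $\|V_0\|_p$ is tame, so every $\|M_j\|_p$ is tame. The $M_j$ are independent and symmetrically distributed. Inserting random signs and applying (6) conditionally gives

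$$\mathbb E\|M\|_p^p\le C_p\,\mathbb E\Big(\sum_jt_j^2\|M_j\|_p^2\Big)^{p/2}\le C .$$

Write $D(Mx)=M\,Dx+\sum_jt_jR_j$, where $R_j$ is the Jacobian of $M_jx$ with $x$ held fixed. The first summand has tame norms by Hölder's inequality. The $R_j$ occupy disjoint sets of columns, so

$$\Big\|\sum_jt_jR_j\Big\|_p^2=\Big\|\sum_jt_j^2R_jR_j^T\Big\|_{p/2}\le\sum_jt_j^2\|R_j\|_p^2 .$$

For a dense term, $R_jR_j^T=|x|_2^2I$. For a Kronecker term, the nonzero blocks of $R_j$ are $I\otimes B_0\hat x^T$ and $A_0\hat x\otimes I$, up to signed permutations. Hence $\|R_j\|_p$ is tame in both cases.

Finally, $|\mathbf 1^TMx/n|\le|M^T\mathbf 1|_2\,|x|_2$ and $\mathbb E|M^T\mathbf 1|_2^2=\sum_jt_j^2$. This bounds the mean. The proof for $M^T$ is identical. $\square$

Nonlinearities require bounds on the entries of $x$, whereas Kronecker updates require bounds on the singular values of $\hat x$. Neither implies the other. The next lemma recovers both from the Jacobian.

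**Lemma 5** (From Jacobians to entries and singular values). *Let $x$ be controlled, with $\mathbb Ex=\mu\mathbf 1$. Then $x$ is regular. If $S$ is the Hadamard mask or $\mu=0$, then $\hat x$ is regular too.*

*Proof.* Fix a matrix $J$ with $n$ rows. The variances of the entries of $Jg'$ form the diagonal of $JJ^T$. This diagonal is an average of conjugates of $JJ^T$ by sign matrices, so its $(p/2)$-norm is at most $\|J\|_p^2$. Therefore

$$\mathbb E|Jg'|_p^p\le C_p\|J\|_p^p .$$

Next write $\widehat{Jg'}=\sum_ig'[i]Z_i$ and $\Sigma=SJJ^TS$. The $(a,a')$ entry of $\sum_iZ_iZ_i^T$ is $m^{-1}\sum_b\Sigma[(a,b),(a',b)]$. For a uniformly random orthogonal $m\times m$ matrix $O$, this means that

$$\Big(\sum_iZ_iZ_i^T\Big)\otimes I=\mathbb E_O\,(I\otimes O)\Sigma(I\otimes O)^T .$$

It follows that $\|\sum_iZ_iZ_i^T\|_{p/2}\le\|J\|_p^2$. Averaging over the other tensor factor gives the same bound for $\sum_iZ_i^TZ_i$. By (6),

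$$\mathbb E\|\widehat{Jg'}\|_p^p\le C_p\|J\|_p^p .$$

Apply these two estimates in (5), conditionally on $g$, with $J=Dx(g)$. They show that $|x-\mu\mathbf 1|_p$ and $\|\hat x-\mu\hat{\mathbf 1}\|_p$ are tame. We have $|\mu|\le C$ because $x$ is controlled. For the Hadamard mask, $\hat{\mathbf 1}$ is an orthogonal matrix, so $\|\hat{\mathbf 1}\|_p=1$. $\square$

**Lemma 6** (Regularity throughout training). *In setting (A), (B) or (C), for every hybrid, every vector node $x$, every $\theta\in[-1,1]$ and $0\le k\le4$, the vector $\partial^kx$ is regular. Moreover, for $p\ge2$,*

$$\|\mathbb E\,\partial^kF\|\le C,\qquad \mathbb E\|\partial^kF-\mathbb E\,\partial^kF\|^4\le C_p\,n^{-2+4/p}. \tag{7}$$

*Proof.* We first determine the means. There is a transitive group of coordinate permutations $T$, each satisfying $\widehat{Tx}=O_1\hat xO_2^T$ for some orthogonal $O_1,O_2$. If $S=I$, take cyclic shifts of rows and columns. For the Hadamard mask, take $(Tx)[a,b]=x[a+u,b+v]$, with bitwise addition. Then

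$$\widehat{Tx}[a,b]=(-1)^{a\cdot v}(-1)^{u\cdot b+u\cdot v}\,\hat x[a+u,b+v],$$

so $O_1$ and $O_2$ are signed permutations.

In all terms, make the substitutions

$$U\to TU,\qquad V_0\to TV_0T^T,\qquad A_0\to O_1A_0O_1^T,\qquad B_0\to O_2B_0O_2^T .$$

They preserve the law of $g$. By induction along the program, every vector becomes $Tx$, and every state is conjugated like its initial value. For instance, $A\hat xB^T$ becomes $O_1A\hat xB^TO_2^T$, and $\hat yB\hat x^T$ becomes $O_1\hat yB\hat x^TO_1^T$. This holds for all $\theta$, so transitivity gives $\mathbb E\,\partial^kx=\mu\mathbf 1$ for some $\mu$.

In settings (B) and (C), $\mu=0$ whenever $x$ is passed to a layer. In (B), this is because $\Pi x=0$ identically. In (C), replacing $U$ by $-U$ negates all odd vectors, and it preserves all states because updates are bilinear in $(x_i,y_i)$.

By Lemma 5, it now suffices to show that each $\partial^kx$ is controlled. It is then regular, and so is $\partial^k\hat x$ if $x$ is passed to a layer. We prove this by induction on the depth of a node, together with the regularity of $\partial^k\tilde A$ and $\partial^k\tilde B$ for every Kronecker state.

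An input has mean zero and $Dx(Dx)^T=\|\xi\|^2I$, and it does not depend on $\theta$. Operations 2–4 are covered by parts 1 and 2 of Lemma 4. Here $\partial^k\phi(x_1,\dots,x_s)$ is a $C^1$ coordinatewise function of the derivatives of the $x_i$, with polynomial bounds. Updates are covered by (3), the Leibniz rule, and parts 1 and 3.

For a product $Wx$, use (4) and put $M=\sum_j\theta_jM_j$. Since $M$ is affine in $\theta$,

$$\partial^k(Mx)=M\,\partial^kx+k(\partial M)\,\partial^{k-1}x .$$

This is controlled by part 4. For a Kronecker term,

$$\widehat{N_jx}=\tilde A\hat xB^T+A_0\hat x\tilde B^T,$$

and this matrix and its $\theta$-derivatives are regular by part 3. For a dense term, $N_jx$ is a sum of at most $Q$ vectors $\sum_ic_i\,y_i\circ\Pi(x_i\circ x)$. These and their $\theta$-derivatives are regular by parts 1 and 2. Thus every $\partial^k(N_jx)$ is controlled. The unmarked weights $\theta_j^2$ sum to at most one, and the marked weight has bounded derivatives. Hence $\partial^k(Wx)$ is controlled. The case $W^Tx$ is the same. There are at most $Q$ induction steps, so the constants have the stated dependence.

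Finally, consider an output $\mathbf 1^Tx/n$. The gradient in $g$ of its $k$-th $\theta$-derivative has norm at most

$$n^{-1/2}\|D\partial^kx\|_{\rm op}\le n^{-1/2+1/p}\|D\partial^kx\|_p .$$

Inequality (5) with $\Psi(t)=t^4$ gives the second bound in (7). The first follows from regularity. $\square$

### 4.3 Exchanging One Term at a Time

Consider two hybrids that differ only in the type of the marked term. Let $\mathbb E_*$ denote expectation over the initial state of that term, with all other randomness fixed.

**Lemma 7** (Matching). *In each hybrid, $F(\theta)$ and $F(-\theta)$ have the same law. The value $F(0)$ does not depend on the marked term, and*

$$\mathbb E_*\big[\partial F(0)\,\partial F(0)^T\big]\qquad\text{and}\qquad\mathbb E_*\big[\partial^2F(0)\big]$$

*are the same for the two types.*

*Proof.* The substitution $(\theta,A,B)\to(-\theta,-A,B)$ preserves the contribution of a Kronecker term and commutes with (2). The same holds for $(\theta,V)\to(-\theta,-V)$ and the dense update. This proves the first claim.

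Let $s$ range over the states of the layer containing the marked term. Delete that term, and add an arbitrary matrix $\Delta_s$ to state $s$ whenever it is used in a product. The output becomes a $C^5$ function $\Phi((\Delta_s)_s)$ that does not involve the marked term. We recover $F(\theta)$ by taking $\Delta_s$ to be the actual contribution of the marked term. By (4),

$$\Delta_s(\theta)=\theta M_*+\theta^2N_s(\theta),$$

where $M_*$ is its initial matrix. Writing $\Phi_s$ and $\Phi_{st}$ for derivatives at zero, we get $F(0)=\Phi(0)$ and

$$\partial F(0)=\sum_s\Phi_s[M_*],\qquad \partial^2F(0)=\sum_{s,t}\Phi_{st}[M_*,M_*]+2\sum_s\Phi_s[N_s(0)] .$$

The second moments of $M_*$ agree for the two types. It remains to compare $\mathbb E_*N_s(0)$.

At $\theta=0$, no vector depends on the marked term. Neither does the accumulated update $\Gamma_s$, and a dense term has $N_s(0)=\Gamma_s$. For a Kronecker term at $\theta=0$, we have $A=A_0$ and $B=B_0$ throughout. By (3), a summand $yx^T/n$ of $\Gamma_s$ contributes

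$$\tfrac12\big(\hat y\,B_0\hat x^T\hat zB_0^T+A_0\hat z\hat x^TA_0^T\,\hat y\big) \tag{8}$$

to $\widehat{N_s(0)z}$, for any fixed vector $z$. We have $\mathbb E\,B_0XB_0^T=m^{-1}(\operatorname{tr}X)I$, and likewise for $A_0$. So (8) has expectation $\hat y\,(x^Tz)/n$. Thus $\mathbb E_*N_s(0)=\Gamma_s$ for this type as well. $\square$

*Proof of Theorem 3.* Let $F_1(\theta)$ and $F_2(\theta)$ be the outputs of the two hybrids, and put $a_i(\theta)=\mathbb EF_i(\theta)$. By Lemma 7, the $a_i$ are even and have the same value and second derivative at zero. Their fourth derivatives are bounded by (7). Taylor's theorem gives

$$\|a_1(\theta)-a_2(\theta)\|\le C\theta^4. \tag{9}$$

Let $\theta_0=r^{-1/2}$, and define

$$Z_i(\theta)=\lambda\big(F_i(\theta)-a_i(\theta)\big),\qquad h_i(\theta)=\mathbb E\psi\big(\lambda a_1(\theta_0)+Z_i(\theta)\big).$$

The $h_i$ are even, and $h_1(0)=h_2(0)$. Moreover,

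$$h_i''(0)=\mathbb E\Big[\lambda\,\nabla\psi\cdot\big(\partial^2F_i(0)-a_i''(0)\big)+\lambda^2\,\partial F_i(0)^T(\nabla^2\psi)\,\partial F_i(0)\Big].$$

The derivatives of $\psi$ are evaluated at a point that does not depend on the marked term. Hence $h_1''(0)=h_2''(0)$ by Lemma 7.

Taking $p=8$ in (7) and using $\lambda\le\sqrt n$, we have

$$\mathbb E\|\partial^kZ_i\|^4\le C\lambda^4n^{-3/2}\le C\lambda .$$

By the chain rule, the fourth derivative of $h_i$ is a sum of boundedly many expectations. Each contains one bounded derivative of $\psi$ and at most four factors $\partial^kZ_i$. By Hölder's inequality and $\lambda\ge1$, this fourth derivative is at most $C\lambda$ in absolute value. Therefore $|h_1(\theta_0)-h_2(\theta_0)|\le C\lambda\theta_0^4$.

Now $h_1(\theta_0)=\mathbb E\psi(\lambda F_1(\theta_0))$. By (9), $h_2(\theta_0)$ is within $C\lambda\theta_0^4$ of $\mathbb E\psi(\lambda F_2(\theta_0))$. So changing the type of one term changes $\mathbb E\psi(\lambda F)$ by at most $C\lambda/r^2$.

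After at most $Qr$ such changes, all terms are dense. Each layer is then $r^{-1/2}\sum_jV_j$. It starts with independent $N(0,1/n)$ entries, and an update adds $r\theta_0^2G=G$. This is the dense network, and summing the errors proves the theorem. $\square$

Let $\mathcal W_1$ be the Wasserstein distance, that is, the least expected Euclidean distance over all couplings.

**Corollary 8.** *Under the assumptions of Theorem 3, $\|\mathbb EF^{\rm Kr}-\mathbb EF^{\rm de}\|\le C/r$, and*

$$\mathcal W_1(F^{\rm Kr},F^{\rm de})\le\begin{cases}C/r, & r\le\sqrt n,\\[2pt] C\,n^{-1/2}\,(\sqrt n/r)^{1/4}, & r\ge\sqrt n.\end{cases}$$

*For independent runs and any $\varepsilon>0$, $\;\mathbb E\|F^{\rm Kr}-F^{\rm de}\|\le C/r+C_\varepsilon n^{-1/2+\varepsilon}$.*

*Proof.* Linear $\psi$ gives the first claim. Together with (7), it gives the last. For the middle claim, convolve a 1-Lipschitz function with a Gaussian of standard deviation $t\le1$. Its values change by at most $Ct$, and its derivatives of orders 1 to 4 become bounded by $Ct^{-3}$. Kantorovich duality and Theorem 3 give $\lambda\mathcal W_1\le Ct+Ct^{-3}\lambda/r$. Choose $\lambda=\min(r,\sqrt n)$ and $t=(\lambda/r)^{1/4}$. $\square$

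In particular, whenever the dense outputs have a deterministic infinite-width limit, as in [4], the Kronecker outputs have the same limit if $r\to\infty$, however slowly. The scale $n^{-1/2}$ is that of the dense network's dependence on its seed. Already at initialization, the prediction $v^Tx^L/n$ has conditional variance $|x^L|_2^2/n$; see [19] for fluctuations during training.

## 5 Comparison with Other Parameterizations

### 5.1 Layers of Bounded Degree

A *polynomial layer* is a matrix $W(w)$ whose entries are polynomials of degree at most $k$ in $w\in\mathbb R^P$. An update $G$ acts by $w\leftarrow w+\mathcal L(G)$, where $\mathcal L$ is linear and may depend on $w$. This includes gradient descent with any learning rates or fixed preconditioner. The polynomials, the initial value $w_0$ and the rule $\mathcal L$ may be random, independently of $U$.

Examples are low-rank layers, layers with a fixed sparsity pattern, tensor trains, the layers of [3], stacks of Kronecker sums, and training in a random subspace [20].

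We test such a layer by teaching it one association and measuring the disturbance on a fresh input. Let $x,x',y$ be three columns of $U$, and let $|\eta|\le1$. Apply the update $G=\eta\,yx^T/n$, which takes $W_0$ to $W_1$. The outputs are

$$F[1]=\tfrac1n\,y^T(W_1-W_0)x,\qquad F[2]=\tfrac1n\|(W_1-W_0)x'\|^2. \tag{10}$$

These are odd programs whose complexity is an absolute constant. For a dense layer, $\mathbb EF[1]=\eta$ and $\mathbb EF[2]=\eta^2/n$.

**Theorem 9** (Parameter–accuracy tradeoff). *Consider a polynomial layer of degree at most $k$, with $k\ge1$ and $1\le P\le n^2/8$. Suppose that both expected outputs in (10) are within $\varepsilon$ of their dense values for all $|\eta|\le1$. Then*

$$\varepsilon\ge\min\Big(\frac1{2k},\ \frac n{16k^2P}\Big).$$

*Proof.* Let $\mathcal P$ be the derivative of $W$ at $w_0$ composed with $\mathcal L$. It is a linear operator of rank at most $P$ on the space of $n\times n$ matrices, and

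$$W_1-W_0=\eta\,\mathcal P(yx^T)/n+O(\eta^2).$$

The outputs are polynomials in $\eta$ of degrees at most $k$ and $2k$. Their coefficients are integrable, by interpolation. The entries of $yx^T$ are uncorrelated with unit variance, so

$$\mathbb EF[1]=\alpha\eta+O(\eta^2),\quad \alpha=\frac{\mathbb E\operatorname{tr}\mathcal P}{n^2},\qquad \mathbb EF[2]=\beta\eta^2+O(\eta^3),\quad\beta=\frac{\mathbb E\operatorname{tr}\mathcal P^T\mathcal P}{n^3}.$$

The rank bound gives $(\operatorname{tr}\mathcal P)^2\le P\operatorname{tr}\mathcal P^T\mathcal P$. By Jensen's inequality, $\beta\ge\alpha^2n/P$.

Suppose a polynomial $q$ of degree at most $s$ is bounded by $\varepsilon$ on $[-1,1]$. Bernstein's inequality, applied to $q(\sin t)$, gives $|q'(0)|\le s\varepsilon$ and $|q''(0)|\le s^2\varepsilon$. Hence

$$|\alpha-1|\le k\varepsilon,\qquad\beta\le1/n+2k^2\varepsilon .$$

If $\varepsilon<1/(2k)$, then $\alpha>1/2$, so $2k^2\varepsilon\ge n/(4P)-1/n\ge n/(8P)$. $\square$

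A Kronecker layer has $k=2$ and $P=2rn$. For $r\le n/16$, its worst-case error is therefore at least $1/(128r)$. So Theorem 3 is sharp, and no layer of bounded degree with the same number of parameters improves on it by more than a constant factor.

**Corollary 10** (The $n^{3/2}$ threshold). *Fix a sufficiently large $Q$, and let $n\to\infty$ through powers of four. Consider the largest Wasserstein distance from the dense outputs, over all programs of complexity $Q$. For masked Kronecker layers, it is $o(n^{-1/2})$ if and only if $P/n^{3/2}\to\infty$, that is, $r/\sqrt n\to\infty$. For any polynomial layers of bounded degree, it can be $o(n^{-1/2})$ only if $P/n^{3/2}\to\infty$.*

*Proof.* Sufficiency is Corollary 8. Necessity follows from Theorem 9, since $\mathcal W_1$ is at least the distance between the means. $\square$

### 5.2 Layers without a Mask

Some condition such as (A), (B) or (C) is needed, because the constant vector reshapes into a matrix of rank one.

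**Proposition 11.** *Let $S=I$. For every $m$ and $r$, there is a program of complexity $O(1)$ with $|\mathbb EF^{\rm Kr}-\mathbb EF^{\rm de}|\ge\sqrt n/(16r)$.*

*Proof.* Use the output $F[2]$ of (10), but with $x=x'=\mathbf 1$. Its dense expectation is $\eta^2$. Both $\hat x^T\hat x$ and $\hat x\hat x^T$ equal the all-ones $m\times m$ matrix. As in (8), the reshaped first-order change of $W\mathbf 1$ is therefore

$$\tfrac\eta2(\hat y\,\Sigma_B+\Sigma_A\hat y),$$

where $\Sigma_A$ and $\Sigma_B$ are independent, and each is an average of $r$ independent matrices $zz^T$ with $z\sim N(0,I_m)$. They have mean $I$ and satisfy $\mathbb E\|\Sigma\|_2^2=1+(m+1)/r$. So the coefficient of $\eta^2$ in the Kronecker expectation is $1+(m+1)/(2r)$.

The difference of the two expectations is a polynomial of degree at most four, with second derivative $(m+1)/r$ at zero. By Bernstein's inequality, its absolute value reaches $(m+1)/(16r)$ for some $|\eta|\le1$. $\square$

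Activations with a nonzero mean can thus cost a factor of order $\sqrt n$ in rank. The mask removes this cost without adding parameters.

## 6 Conclusion

For smooth networks trained for a fixed number of gradient steps, a masked, centered or odd Kronecker model reproduces dense training with error $O(1/r)$. It does not need to represent the dense weights. Each term has the right covariance at initialization and makes the right update on average, and the remaining effects average out over the terms. Low-rank layers fail this comparison after a single backward pass, and no layer of bounded degree achieves a better worst-case rate per parameter.

The theorem does not cover the experiments of [1] as they were run, since those use ReLU, adaptive optimizers, factorized embeddings and long training. Our constant grows with the depth and the number of steps. The saving is also in parameters only: at $r=\sqrt n$, direct multiplication by a Kronecker layer costs about as much as multiplication by a dense one. Bounds for long training and for adaptive optimizers remain open.
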